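# Approximate Ratios and Fractional Matchings for Representable Matroids

Claude

*Autonomous unpublished manuscript*

## Abstract

Feder and Mihail proved that, in a balanced matroid, the bases containing an element $e$ can be fractionally matched by single exchanges to the bases avoiding $e$. We ask how much of this matching survives without balance.

We show that in every matroid representable over a field, at least 63% of it survives, whatever the rank. More precisely, a monotone property that has probability $p$ when $e$ is absent has probability at most $p(1+\ln(1/p))$ when $e$ is present. This covers binary matroids, transversal matroids, and the forests and connected spanning subgraphs of any graph. The bound is optimal up to a factor $O((\ln\ln(1/p))^2)$ as $p\to0$.

The result does not follow from log-concavity: we construct strongly log-concave distributions in which an arbitrarily small fraction can be matched. The question remains open for uniformly random bases of non-representable matroids.

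## 1 Introduction and Preliminaries

Let $\mathcal M(S,\mathcal B)$ be a matroid of rank $n$, with ground set $S$ and set of bases $\mathcal B$. Throughout, $e$ is an element that is neither a loop nor a coloop. The exponential function is written $\exp$. Write $\mathcal B_e$ and $\mathcal B_{\bar e}$ for the bases that contain and that avoid $e$. The bipartite graph $G_e(\mathcal M)$ joins $A\in\mathcal B_e$ to $B\in\mathcal B_{\bar e}$ when $B=A-e+f$ for some $f$, and $\Gamma_e$ denotes neighborhood in this graph.

If $\mathcal A$ is a subset of one side of $G_e(\mathcal M)$, we write $a$ for the fraction of that side occupied by $\mathcal A$, and $b$ for the fraction of the other side occupied by $\Gamma_e(\mathcal A)$.

A *monotone property* $m$ is a property of subsets of $S-e$ that is preserved when elements are added. Its negation is $\bar m$. Unless stated otherwise, probabilities refer to a uniformly random basis $B$, and $m$ is evaluated on $B-e$.

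A matroid is *balanced* if $\Pr[fg]\le\Pr[f]\Pr[g]$ for all distinct elements $f,g$, in the matroid and in each of its minors. Feder and Mihail [8] derived three closely related facts from balance:

* the inequality $\Pr[m|e]\le\Pr[m|\bar e]$ for all monotone $m$;
* the *enforcement of ratios*, $a\le b$;
* a *fractional matching* in $G_e(\mathcal M)$, that is, a coupling of the uniform distributions on the two sides in which the two bases are always adjacent.

They used these facts to prove expansion of the bases-exchange graph. They also proposed three classes for further study: binary matroids, transversal matroids, and truncations of graphic matroids and their duals.

Each of these classes contains unbalanced matroids [5, 10, 18]. Expansion was eventually proved for all matroids by Anari, Liu, Oveis Gharan and Vinzant [2], by an argument based on log-concavity that bypasses $G_e(\mathcal M)$. A single positively correlated pair rules out a full fractional matching, but it says little about how large a partial one can be. This leaves a question that seems not to have been considered:

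*Without balance, can a constant fraction of $\mathcal B_e$ still be fractionally matched into $\mathcal B_{\bar e}$? Or can almost all of $\mathcal B_e$ have almost no neighbors?*

We answer it for every matroid that is *representable*, meaning vectorial over some field. Put
$$\psi(x)=x\left(1+\ln\frac1x\right),\qquad \psi(0)=0 .$$
This function is continuous and increasing on $[0,1]$, and
$$\psi(x)=\inf_{s\ge0}\,\bigl(sx+\exp(-s)\bigr).\tag{1}$$
Our main result (Theorem 4.1) is that, in a representable matroid, every subset of either side of $G_e(\mathcal M)$ satisfies
$$a\le\psi(b)\qquad\text{and}\qquad 1-b\le\psi(1-a).$$
The bounds do not depend on the rank, the size of the ground set, or the field. Their consequences and limits are as follows.

* Every monotone property of a representable matroid satisfies $\Pr[m|e]\le\psi(\Pr[m|\bar e])$ and $\Pr[\bar m|\bar e]\le\psi(\Pr[\bar m|e])$ (Theorem 4.2).

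* In a representable matroid, uniformly random members of $\mathcal B_e$ and $\mathcal B_{\bar e}$ can be coupled so that they differ by one exchange with probability at least $1-\exp(-1)>0.63$ (Corollary 4.3).

* The three classes proposed in [8] are representable, so all are covered. The inequalities for monotone properties also hold for weighted random forests and weighted random connected spanning subgraphs of any graph (Corollary 4.4).

* The logarithm cannot be removed. Already for truncations of series-parallel graphs, a loss of order $\ln(1/x)/(\ln\ln(1/x))^2$ occurs at probability $x$ (Theorem 5.1).

* For strongly log-concave distributions, a monotone property can have probability nearly $1$ given $e$ and nearly $0$ given $\bar e$ (Theorem 5.2). Hence the property that replaced balance in [2] cannot replace it here.

The closest earlier results concern the probability that a fixed set lies in the basis. Huh, Schröter and Wang [10] proved $\Pr[ef]\le2\Pr[e]\Pr[f]$ for all matroids, and Anari and Dereziński [1] generalized this to larger sets. Leake and Li [14] obtained the constant $4/3$ for pairs of edges in uniform forests. Huh, Michałek, Wang and Xiao [9] obtain further inequalities among such probabilities from volume polynomials. For a pair of rare elements, these bounds are stronger than ours. They do not address arbitrary monotone properties, which is what a matching requires. For arbitrary sets $\mathcal A\subseteq\mathcal B_e$, a degree count gives $a\le nb$ in any matroid (see the remark in Section 4). We know of no earlier bound independent of the rank, even for binary matroids.

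The induction of [8] is unavailable here, so we count dimensions instead. Bases avoiding $e$ become points, bases containing $e$ become lines, and adjacency becomes incidence. We then estimate, in two ways, the dimension of a space of polynomials vanishing on a given set of lines.

Several ingredients are known. The spaces of products of linear forms are those of Postnikov, Shapiro and Shapiro [17] (see Berget [3] for arbitrary fields), and the interpolation on an arrangement goes back to Chung and Yao [6]. Forcing a polynomial to vanish on a line by counting its zeros is the basic step of the polynomial method, as in Dvir [7]. The convex body in Section 3 is Okounkov's [15], as developed in [12, 13]. Lemma 3.1 is a special case of facts about volumes proved in [13], and Jiang and Li [11] have used such bodies to prove inequalities between intersection numbers. We prove the special cases we need. The new step is Lemma 2.2, which ties these tools to neighborhoods in $G_e(\mathcal M)$.

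Section 2 translates neighborhoods into dimensions, and Section 3 estimates the dimensions by convexity. Section 4 derives the ratios and matchings. Section 5 gives the two examples, and Section 6 lists open problems. Two calculations are deferred to the appendices.

## 2 From Bases to Polynomials

In this section and the next, $\mathcal M$ is representable and $n\ge2$. By extending the field, we may assume that $\mathcal M$ is represented by linear forms $\ell_f$, $f\in S$, on $\mathbb K^n$, with $\mathbb K$ infinite. Choose coordinates so that $\ell_e=x_1$, and let $H$ be the hyperplane $x_1=0$. The forms $\ell_f$ with $f\ne e$ span all linear forms, because $e$ is not a coloop. Their restrictions to $H$ represent the contraction $\mathcal M/e$, whose bases are the sets $A-e$ with $A\in\mathcal B_e$.

For integers $d\ge1$ and $t\ge0$, define
$$V_d=\operatorname{span}\Bigl\{\prod_{f\ne e}\ell_f^{\,i_f}: 0\le i_f\le d\Bigr\},\qquad V_{d,t}=\{p\in V_d: x_1^t\text{ divides }p\}.$$

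Consider a finite family of affine functions on an $r$-dimensional space, whose linear parts have rank $r$. Call the family *simple* if no subfamily with dependent linear parts has a common zero. A *vertex* is the common zero of $r$ members with independent linear parts. In a simple family exactly $r$ members vanish at each vertex, so different choices of members give different vertices.

**Lemma 2.1** *Let $P$ be the span of the products of all subfamilies of a simple family. Then every function on the vertices is the restriction of a member of $P$. Moreover, $\dim P$ is at most the number of subfamilies with independent linear parts.*

**Proof.** Given a vertex $v$, multiply all members that do not vanish at $v$. The product is nonzero at $v$ and zero at every other vertex. This proves the first statement.

For a subfamily $J$, let $p_J$ be the product of the members outside $J$. If $J$ has dependent linear parts, it has no common zero, so $1=\sum_{h\in J}\gamma_hh$ for some scalars $\gamma_h$. Multiplying by $p_J$ gives $p_J=\sum_{h\in J}\gamma_hp_{J-h}$. By induction on $|J|$, the $p_J$ with $J$ independent span $P$. □

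Fix $d$, and choose affine functions
$$h_{f,j}=\ell_f-c_{f,j}\qquad(f\neq e,\ 1\le j\le d)$$
such that, together with $x_1$, they form a simple family. This is possible because each minimal dependence among the linear parts excludes only one hyperplane of choices for the constants $c_{f,j}$, and $\mathbb K$ is infinite.

Products of subfamilies of $h_{f,1},\dots,h_{f,d}$ span the polynomials of degree at most $d$ in $\ell_f$. So the space that Lemma 2.1 associates with the family $(h_{f,j})$ is $V_d$. Each basis in $\mathcal B_{\bar e}$ gives $d^n$ vertices of this family, which we say lie *over* that basis. None of them is on $H$. Lemma 2.1 gives
$$|\mathcal B_{\bar e}|\,d^n\le\dim V_d\le|\mathcal B_{\bar e}|\,d^n+2^{|S|}d^{n-1}.\tag{2}$$

The restrictions of the $h_{f,j}$ to $H$ also form a simple family, with $d^{n-1}$ vertices for each basis in $\mathcal B_e$. If $W_d$ is the space of restrictions of $V_d$ to $H$, then
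$$|\mathcal B_e|\,d^{n-1}\le\dim W_d\le|\mathcal B_e|\,d^{n-1}+2^{|S|}d^{n-2}.\tag{3}$$

**Lemma 2.2** *For every $\mathcal A\subseteq\mathcal B_e$ and all integers $d\ge1$, $t\ge0$,*
$$\bigl(|\mathcal B_{\bar e}|-|\Gamma_e(\mathcal A)|\bigr)d^n-|\mathcal A|\,d^{n-1}\ \le\ t\Bigl(\bigl(|\mathcal B_e|-|\mathcal A|\bigr)d^{n-1}+2^{|S|}d^{n-2}\Bigr)+\dim V_{d,t}.$$

**Proof.** Take $A\in\mathcal A$, and choose one function $h_{f,j}$ for each $f\in A-e$. Their common zeros form a line $L$. Since $A$ is a basis, $x_1$ is a coordinate on $L$, and $L$ meets $H$ in one point $z_L$. This gives a collection $\mathcal L$ of $|\mathcal A|\,d^{n-1}$ lines. The points $z_L$ are distinct vertices of the family restricted to $H$.

Let $K$ be the space of those $p\in V_d$ that vanish on every line in $\mathcal L$. We show that $\dim K$ lies between the two sides of the inequality.

*Lower bound.* Suppose that $p\in V_d$ vanishes at all vertices over $\Gamma_e(\mathcal A)$ and at all points $z_L$. These are $|\Gamma_e(\mathcal A)|\,d^n+|\mathcal A|\,d^{n-1}$ linear conditions. By (2), it suffices to show that they force $p\in K$.

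Let $L\in\mathcal L$ come from $A$, and let $k$ be the number of functions $h_{f,j}$ that are not constant on $L$. Then $p$ has degree at most $k$ on $L$. The function $h_{f,j}$ is nonconstant on $L$ exactly when $A-e+f$ is a basis. In that case, its zero on $L$ is a vertex over $A-e+f\in\Gamma_e(\mathcal A)$. By simplicity, these $k$ vertices are distinct from one another and from $z_L$. Thus $p$ has $k+1$ zeros on $L$, and so vanishes on $L$.

*Upper bound.* Let $Z$ be the space of those members of $W_d$ that vanish at every $z_L$. By Lemma 2.1 these conditions are independent, so (3) gives
$$\dim Z\le\bigl(|\mathcal B_e|-|\mathcal A|\bigr)d^{n-1}+2^{|S|}d^{n-2}.$$

Expand $p\in V_d$ as $\sum_ix_1^i\,p_i(x_2,\dots,x_n)$. Every coefficient $p_i$ lies in $W_d$. To see this, write each $\ell_f$ as a multiple of $x_1$ plus $\ell_f|_H$, and expand the products that span $V_d$.

Now let $p\in K\cap V_{d,i}$. The polynomial $p/x_1^i$ vanishes on each $L\in\mathcal L$, because $p$ does and $x_1$ is not identically zero there. Its value at $z_L$ is $p_i(z_L)$, so $p_i\in Z$. Thus $p\mapsto p_i$ maps $K\cap V_{d,i}$ into $Z$, with kernel $K\cap V_{d,i+1}$. Summing over $i=0,\dots,t-1$ gives
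$$\dim K\le t\dim Z+\dim V_{d,t},$$
as required. □

**Remark:** If $\mathcal A$ has few neighbors, then many polynomials vanish on its lines. If $\mathcal A$ is also most of $\mathcal B_e$, then these lines pass through most of the vertices on $H$. This forces many of the polynomials to be divisible by a high power of $x_1$. The next section shows that few polynomials in $V_d$ are so divisible.

## 3 From Polynomials to Convex Bodies

**Lemma 3.1** *For every real $\tau\ge0$,*
$$\limsup_{d\to\infty}\frac{\dim V_{d,\lceil\tau d\rceil}}{d^n}\le|\mathcal B_{\bar e}|\exp\left(-\tau\,\frac{|\mathcal B_e|}{|\mathcal B_{\bar e}|}\right).$$

**Proof.** For a nonzero polynomial $p$, let $\nu(p)\in\mathbb Z_{\ge0}^n$ be the lexicographically smallest exponent vector occurring in $p$, with the exponent of $x_1$ compared first. We use three elementary facts:

* $\nu(pq)=\nu(p)+\nu(q)$;
* $x_1^t$ divides $p$ exactly when $\nu(p)_1\ge t$;
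* on a finite-dimensional space of polynomials, the number of values taken by $\nu$ equals the dimension, by Gaussian elimination.

Let $\Lambda_d$ be the set of values of $\nu$ on $V_d$. Since $V_dV_{d'}\subseteq V_{d+d'}$, we have
$$\Lambda_d+\Lambda_{d'}\subseteq\Lambda_{d+d'}.\tag{4}$$
The polytopes $\Delta_d=\frac1d\operatorname{conv}\Lambda_d$ therefore satisfy $\Delta_d\subseteq\Delta_{kd}$ for all integers $k\ge1$. They are uniformly bounded, because members of $V_d$ have degree at most $d|S|$. So the closure $\Delta$ of their union is a compact convex subset of $\mathbb R_{\ge0}^n$. In Appendix 1 we deduce from (2) that
$$\operatorname{vol}\Delta=|\mathcal B_{\bar e}|.\tag{5}$$

Recall that for a compact convex set $Q\subset\mathbb R^r$, the dilate $dQ$ contains $(\operatorname{vol}Q+o(1))\,d^r$ lattice points. Put
$$Q_\tau=\{y\in\Delta:y_1\ge\tau\},\qquad F(\tau)=\operatorname{vol}Q_\tau .$$
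The values of $\nu$ on $V_{d,\lceil\tau d\rceil}$ are lattice points of $dQ_\tau$. Hence the limit superior in the lemma is at most $F(\tau)$.

We first bound $F$ near $0$. The set $\Lambda_d$ has $\dim V_d-\dim V_{d,1}=\dim W_d$ points with first coordinate $0$. By (3), the face $\Delta\cap\{y_1=0\}$ has $(n-1)$-dimensional volume at least $|\mathcal B_e|$. Since $x_1\in V_1$, the body $\Delta$ also contains $(1,0,\dots,0)$, and so it contains the pyramid over that face with this apex. Consequently, for $0\le\delta\le1$,
$$F(\delta)\le F(0)-\delta(1-\delta)^{n-1}|\mathcal B_e|.\tag{6}$$

We may assume $F(\tau)>0$. For $0<\theta<1$, convexity gives $(1-\theta)Q_0+\theta Q_\tau\subseteq Q_{\theta\tau}$. The Brunn–Minkowski inequality then gives $F(\theta\tau)\ge F(0)^{1-\theta}F(\tau)^\theta$, that is,
$$\ln\frac{F(\tau)}{F(0)}\le\frac1\theta\ln\frac{F(\theta\tau)}{F(0)}.$$
For small $\theta$, (6) bounds the right side by $-\tau(1-\theta\tau)^{n-1}|\mathcal B_e|/F(0)$. Let $\theta\to0$, and use $F(0)=|\mathcal B_{\bar e}|$ from (5). □

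## 4 From Dimensions to Ratios and Fractional Matchings

**Theorem 4.1** *Let $\mathcal M$ be representable, and let $e$ be neither a loop nor a coloop. Suppose that $\mathcal A$ occupies a fraction $a$ of one side of $G_e(\mathcal M)$, and that $\Gamma_e(\mathcal A)$ occupies a fraction $b$ of the other side. Then*
$$1-b\le\psi(1-a)\qquad\text{and}\qquad a\le\psi(b).$$

**Proof.** We begin with the first inequality for $\mathcal A\subseteq\mathcal B_e$. If $n=1$, then $\mathcal B_e$ is a single basis adjacent to all the others, and the inequality is immediate. Suppose $n\ge2$. Given $s\ge0$, put $\tau=s|\mathcal B_{\bar e}|/|\mathcal B_e|$. Apply Lemma 2.2 with $t=\lceil\tau d\rceil$, divide by $|\mathcal B_{\bar e}|\,d^n$, and let $d\to\infty$. By Lemma 3.1,
$$1-b\le s(1-a)+\exp(-s).$$
By (1), this gives $1-b\le\psi(1-a)$.

The dual matroid $\mathcal M^*$ is representable. Complementation of bases identifies $G_e(\mathcal M^*)$ with $G_e(\mathcal M)$, with the two sides interchanged. So the first inequality also holds for $\mathcal A\subseteq\mathcal B_{\bar e}$.

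For the second inequality, let $\mathcal C$ be the complement of $\Gamma_e(\mathcal A)$ in its side. It occupies a fraction $1-b$. Its neighborhood avoids $\mathcal A$, and so occupies a fraction $b'\le1-a$. The first inequality, applied to $\mathcal C$, gives $a\le1-b'\le\psi(b)$. □

**Remark:** For comparison, here is the degree count mentioned in the introduction, which is valid in any matroid. Let $A\in\mathcal B_e$, and let $D$ be the cocircuit disjoint from $A-e$, so that $A$ has degree $|D|-1$. For $B\in\mathcal B_{\bar e}$, the circuit in $B+e$ meets $D$ in some $f\ne e$. Then $B=A'-e+f$ for some $A'\in\mathcal B_e$. Hence $|D|-1\ge|\mathcal B_{\bar e}|/|\mathcal B_e|$. Degrees in $\mathcal B_{\bar e}$ are at most $n$, so $a\le nb$ for all $\mathcal A\subseteq\mathcal B_e$.

**Theorem 4.2** *Let $\mathcal M$ be representable, and let $e$ be neither a loop nor a coloop. Every monotone property $m$ over $S-e$ satisfies*
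$$\Pr[m|e]\le\psi\bigl(\Pr[m|\bar e]\bigr)\qquad\text{and}\qquad\Pr[\bar m|\bar e]\le\psi\bigl(\Pr[\bar m|e]\bigr).\tag{7}$$

**Proof.** Let $\mathcal A$ be the set of bases in $\mathcal B_e$ that satisfy $m$, so that $a=\Pr[m|e]$. Every neighbor of $A$ contains $A-e$, so $b\le\Pr[m|\bar e]$. Both inequalities now follow from Theorem 4.1. □

**Corollary 4.3** *Let $\mathcal M$ be representable, let $e$ be neither a loop nor a coloop, and let $s>0$. There are nonnegative weights on the edges of $G_e(\mathcal M)$, of total at least $1-\exp(-s)$, whose sum is at most $1/|\mathcal B_e|$ at each basis of $\mathcal B_e$ and at most $s/|\mathcal B_{\bar e}|$ at each basis of $\mathcal B_{\bar e}$. In particular:*

*(i) The uniform distributions on $\mathcal B_e$ and $\mathcal B_{\bar e}$ can be coupled so that the two bases are adjacent with probability at least $1-\exp(-1)$.*

*(ii) The graph $G_e(\mathcal M)$ has a matching with at least $(1-\exp(-1))\min(|\mathcal B_e|,|\mathcal B_{\bar e}|)$ edges.*

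**Proof.** By the max-flow min-cut theorem, the largest possible total weight is the minimum of $1-a+sb$ over all $\mathcal A\subseteq\mathcal B_e$. By Theorem 4.1 and (1), $a\le sb+\exp(-s)$. So this minimum is at least $1-\exp(-s)$.

For (i), take $s=1$ and couple the unused mass arbitrarily. For (ii), take $s=|\mathcal B_{\bar e}|/|\mathcal B_e|$ and multiply the weights by $|\mathcal B_e|$. Then use the integrality of bipartite matching and the inequality $1-\exp(-s)\ge(1-\exp(-1))\min(1,s)$. □

**Corollary 4.4** *Let $\mathcal M$ be representable, let $e$ be neither a loop nor a coloop, and give the elements positive weights. Then (7) holds for a random basis, a random independent set, or a random spanning set, chosen with probability proportional to the product of its weights. In particular, it holds for weighted forests and weighted connected spanning subgraphs of a connected graph.*

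**Proof.** The weight of $e$ does not affect (7). For bases with integer weights, replace each $f\ne e$ by as many parallel copies as its weight, and read "$f$ is present" as "some copy of $f$ is present". This preserves representability and monotonicity. General weights follow by scaling and continuity.

For independent sets, add $2N$ coloops of weight $1$ and truncate to rank $N>|S|$. The result is representable over an extension field [16]. Each independent set $I$ of $\mathcal M$ extends to a basis in $\binom{2N}{N-|I|}=(1+o(1))\binom{2N}N$ ways using the new elements. Let $N\to\infty$.

Spanning sets are the complements of the independent sets of the dual, and complementation interchanges the two inequalities in (7). □

## 5 The Logarithm, and the Limits of Log-Concavity

At probability $x=\exp(-\lambda)$, the inequalities (7) lose a factor $1+\lambda$ compared with the balanced case. Nearly all of this loss is necessary. We show this for the second inequality, and duality then gives the same for the first.

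**Theorem 5.1** *There are truncations of graphic matroids of series-parallel graphs, with an element $e$ and a monotone property $m$, for which $\lambda=\ln(1/\Pr[\bar m|e])$ is arbitrarily large and*
$$\Pr[\bar m|\bar e]\ge\frac{\lambda}{16\ln^2\lambda}\,\Pr[\bar m|e].$$

**Proof.** Truncated graphic matroids are a known source of positively correlated pairs (see [10]). We use one built from long paths. Let $k\ge3$ and $r=2^{k-2}$. Join the ends of an edge $e$ by $r$ internally disjoint paths with $k$ edges each, and add $rk$ pendant edges. Take as bases the forests with $n=r(k-1)+1$ edges. Let $m$ say that some pendant edge is present.

A set containing $e$ is a forest exactly when it contains none of the $r$ paths in full. A set avoiding $e$ is a forest exactly when it contains at most one of them in full. So $\bar m$ holds for $k^r$ bases in $\mathcal B_e$ and for $rk^{r-1}$ bases in $\mathcal B_{\bar e}$.

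A uniformly random $(n-1)$-subset of the $2rk$ edges other than $e$ contains some full path with probability at most $r2^{-k}=1/4$. Therefore
$$|\mathcal B_e|\ge\frac34\binom{2rk}{n-1},\qquad|\mathcal B_{\bar e}|\le\binom{2rk}{n}=\frac{r(k+1)}{n}\binom{2rk}{n-1}\le2\binom{2rk}{n-1}.$$
Also $\lambda\le\ln|\mathcal B_e|\le2rk\ln2<3rk/2$. It follows that
$$\frac{\Pr[\bar m|\bar e]}{\Pr[\bar m|e]}=\frac rk\cdot\frac{|\mathcal B_e|}{|\mathcal B_{\bar e}|}\ge\frac{3r}{8k}\ge\frac\lambda{4k^2}.$$
By Theorem 4.2, the left side is at most $1+\lambda$. Thus $1+\lambda\ge3\cdot2^{k-5}/k$. So $\lambda\to\infty$, and $k\le2\ln\lambda$ for large $k$. □

A distribution $\mu$ on the $n$-subsets of $S$ is *strongly log-concave* if the polynomial $\sum_B\mu(B)\prod_{f\in B}x_f$ and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant. The uniform distribution on the bases of any matroid has this property [2, 4]. One might therefore hope to prove Theorem 4.2 from this property alone, perhaps with a weaker function than $\psi$. That is not possible.

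**Theorem 5.2** *For every $\epsilon>0$ there are a strongly log-concave distribution on the bases of a uniform matroid, an element $e$ with $\Pr[e]=1/2$, and a monotone property $m$ over the other elements, such that*
$$\Pr[m|e]\ge1-\epsilon\qquad\text{and}\qquad\Pr[m|\bar e]\le\epsilon.$$
*Consequently, in any coupling of the two conditional distributions, the two bases are adjacent with probability at most $2\epsilon$.*

The distribution is a gas of particles that repel each other weakly. The element $e$ shifts each of many nearly independent statistics of the gas by a fraction of its standard deviation, and the squares of these shifts sum like the harmonic series. The proof is given in Appendix 2.

## 6 Conclusions and Open Problems

Representable matroids need not be balanced, but they retain an approximate form of the ratios and fractional matchings of [8]. Ratios hold up to a logarithm of the measure of the set, and a constant fraction of each fractional matching exists. Strong log-concavity implies neither statement.

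The main open problem is whether Theorem 4.1 holds for all matroids. Our proof needs a ring of polynomials, and Theorem 5.2 shows that any proof must use more than log-concavity. A matroid violating (7) would be representable over no field.

We do not know the best constant in Corollary 4.3(i), or whether the factor $\ln^2\lambda$ in Theorem 5.1 can be removed. It would also be useful to sample the coupling of Corollary 4.3 efficiently, since our proof gives only its existence.

## Appendix 1: The Volume of $\Delta$

We prove (5). The argument is the standard one for Okounkov bodies [12, 13], which is short in our setting.

**Proof.** Since $\Lambda_d\subseteq d\Delta$ and $|\Lambda_d|=\dim V_d$, counting lattice points and using (2) gives $\operatorname{vol}\Delta\ge|\mathcal B_{\bar e}|$.

For the converse, note that $\Delta$ is the closure of the increasing union of the convex sets $\Delta_{j!}$. It therefore suffices to show $\operatorname{vol}\Delta_d\le|\mathcal B_{\bar e}|$ for each fixed $d$.

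The space $V_1$ contains all affine functions. So, for every integer $C\ge1$, the space $V_C$ contains all polynomials of degree at most $C$. Hence $\Lambda_C$ contains every nonnegative integer vector with coordinate sum at most $C$. Let $\Lambda_d=\{\gamma_1,\dots,\gamma_r\}$, and let $C$ be the sum of all coordinates of all the $\gamma_i$.

Any lattice point $z$ of $kd\,\Delta_d$ can be written as $\sum_ik_i\gamma_i$, with real $k_i\ge0$ summing to $k$. The vector $z-\sum_i\lfloor k_i\rfloor\gamma_i$ is integral and nonnegative, and has coordinate sum at most $C$. So it lies in $\Lambda_C$. By (4) and the fact that $0\in\Lambda_1$, we get $z\in\Lambda_{kd+C}$.

Thus $kd\,\Delta_d$ has at most $\dim V_{kd+C}$ lattice points. Divide by $(kd)^n$, let $k\to\infty$, and use (2). □

## Appendix 2: The Log-Concave Example

We prove Theorem 5.2 using the following criterion of Brändén and Huh [4]. A distribution $\mu$ whose support is the set of bases of a matroid of rank $n\ge2$ is strongly log-concave if, for every $(n-2)$-set $T$, the following matrix has at most one positive eigenvalue: it is indexed by $S\setminus T$, has zero diagonal, and has off-diagonal entries $\mu(T+f+g)$.

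**Proof.** *A family of strongly log-concave distributions.* Take weights $\omega_f>0$ and numbers $\beta_f$, with $\beta_e=1$ and $0\le\beta_f\le1/2$ for $f\ne e$. On the $n$-subsets of $S$, let
$$\mu(B)\ \propto\ \prod_{f\in B}\omega_f\prod_{\{f,g\}\subseteq B}(1-\beta_f\beta_g),$$
where the second product is over pairs of distinct elements. Every $n$-subset has positive probability.

After a symmetric positive scaling of its rows and columns, the matrix in the criterion is
$$\mathbf 1\mathbf 1^{\mathsf T}-\beta\beta^{\mathsf T}-\operatorname{diag}(1-\beta_f^2).$$
This is a matrix of rank one minus a positive semidefinite matrix, so it has at most one positive eigenvalue. Thus $\mu$ is strongly log-concave. The weight $\omega_e$ does not affect the distributions conditioned on $e$ and on $\bar e$, and we choose it to make $\Pr[e]=1/2$.

*Choice of parameters.* Fix an integer $q\ge1$ and a number $0<\eta\le1/(2q)$. For $1\le i,j\le q$, put
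$$R_{ij}=-\ln(1-ij\eta^2),\qquad c_i=-\ln(1-i\eta)\in[0,1].$$
For $u\in\mathbb R^q$, let $p_k(u)=\sum_iu_i(i\eta)^k$. Expanding the logarithms gives
$$u^{\mathsf T}Ru=\sum_{k\ge1}\frac{p_k(u)^2}k,\qquad c^{\mathsf T}u=\sum_{k\ge1}\frac{p_k(u)}k.$$
The map $u\mapsto(p_1(u),\dots,p_q(u))$ is invertible by Vandermonde's determinant. Hence $R$ is positive definite. Put $\sigma^2=c^{\mathsf T}R^{-1}c$.

Choose $u$ with $p_1(u)=\dots=p_q(u)=1$. For fixed $q$ and $\eta\to0$, its entries are $O(\eta^{-q})$, and so $\sum_{k>q}|p_k(u)|=O(\eta)$. By the Cauchy–Schwarz inequality,
$$\sigma^2\ge\frac{(c^{\mathsf T}u)^2}{u^{\mathsf T}Ru}\ \longrightarrow\ 1+\frac12+\dots+\frac1q.$$

Next, for $v\in\mathbb R^q$, the Poisson summation formula gives
$$\Theta(v):=\sum_{z\in\mathbb Z^q}\exp\Bigl(-\tfrac12(z-v)^{\mathsf T}R(z-v)\Bigr)=\frac{(2\pi)^{q/2}}{\sqrt{\det R}}\sum_{y\in\mathbb Z^q}\exp\bigl(-2\pi^2y^{\mathsf T}R^{-1}y\bigr)\cos(2\pi y^{\mathsf T}v).$$
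As $\eta\to0$ we have $\|R\|\to0$. So for small $\eta$, the terms with $y\ne0$ in the last sum have total absolute value at most $1/2$. Any two values of $\Theta$ are then within a factor $3$ of each other.

We take $q$ large and then $\eta$ small, so that this holds and also $5\exp(-\sigma^2/8)<\epsilon$.

*The distribution of the counts.* Let $S-e$ consist of classes $S_0,\dots,S_q$, each of size $2N$, and let $n=(q+1)N$. Elements of $S_i$ have $\beta_f=i\eta$. Their weight is $1$ if $i=0$, and $\exp\bigl(N\sum_jR_{ij}-R_{ii}/2\bigr)$ otherwise. For a set $X\subseteq S-e$, put
$$z_i(X)=|X\cap S_i|-N,\qquad z=(z_1,\dots,z_q),\qquad w=c^{\mathsf T}z.$$

Write $\kappa=z+N\mathbf 1$. The product over pairs within $X$ equals $\exp\bigl(-\frac12\kappa^{\mathsf T}R\kappa+\frac12\sum_iR_{ii}\kappa_i\bigr)$. Multiplying by the weights gives a constant times $\exp(-\frac12z^{\mathsf T}Rz)$. The presence of $e$ contributes a further constant times $\exp(-w)$.

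The number of sets with given counts is $\prod_{i=0}^q\binom{2N}{N+z_i}$, where $z_0$ is determined by $z$ and by whether $e$ is present. Divided by $\binom{2N}N^{q+1}$, this number is at most $1$, and it tends to $1$ for each fixed $z$ as $N\to\infty$. By dominated convergence, the distribution of $z(B-e)$ converges in total variation to
$$\pi_0(z)\propto\exp\bigl(-\tfrac12z^{\mathsf T}Rz\bigr)\quad\text{given }\bar e,\qquad\pi_1(z)\propto\pi_0(z)\exp(-w)\quad\text{given }e.$$

*Separation.* Completing the square gives
$$\phi(s):=\mathrm E_{\pi_0}\exp(-sw)=\exp(s^2\sigma^2/2)\,\frac{\Theta(-sR^{-1}c)}{\Theta(0)}.$$
By Markov's inequality,
$$\pi_0\bigl[w\le1-\sigma^2/2\bigr]\le\exp(1/2-\sigma^2/4)\,\phi(1/2)\le5\exp(-\sigma^2/8)<\epsilon,$$
$$\pi_1\bigl[w>-\sigma^2/2\bigr]\le\exp(\sigma^2/4)\,\frac{\phi(1/2)}{\phi(1)}\le3\exp(-\sigma^2/8)<\epsilon.$$

Let $m$ be the monotone property of containing an $(n-1)$-set $X\subseteq S-e$ with $w(X)\le-\sigma^2/2$. A basis $B$ containing $e$ satisfies $m$ exactly when $w(B-e)\le-\sigma^2/2$. A basis $B$ avoiding $e$ can satisfy $m$ only if $w(B)\le1-\sigma^2/2$, because one element changes $w$ by at most $1$. For large $N$, the two displayed bounds therefore give $\Pr[m|e]\ge1-\epsilon$ and $\Pr[m|\bar e]\le\epsilon$.

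Finally, if $A\ni e$ and $B\not\ni e$ are adjacent, then either $A$ fails $m$ or $B$ satisfies $m$. In any coupling, this has probability at most $2\epsilon$. □
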